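# All multiplication tables have the same critical sample size for permutation invariant algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network trained on part of a multiplication table, as in experiments on grokking, treats the $n$ elements as anonymous tokens: renaming the tokens only renames its predictions. Kernel methods with this invariance are known to need a constant fraction of the table of modular addition. We determine how many examples are needed when invariance is the only restriction.

The answer is the same for every group, and even for every Latin square. Below $0.9179\ldots n$ random examples, every invariant algorithm has vanishing test accuracy. At this point the optimal accuracy jumps to $0.689\ldots$, and we find its limit at every larger linear sample size. For groups, any algorithm that fits some group table to the data attains the optimal curve. For abelian groups it is attained in polynomial time. The results extend to products of any fixed number of elements.

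---

Completing a multiplication table from random entries is a standard test of whether a network can discover a rule (Power et al., 2022). Experiments show a critical amount of data, below which the network memorizes and above which it generalizes (Liu et al., 2022; Varma et al., 2023). The rule itself is cheap to describe. There are only $e^{O(\log^3 n)}$ groups of order $n$ (Pyber, 1993), so polylogarithmically many examples suffice if the elements come with standard names. A network with i.i.d. token embeddings cannot use the names, because its training commutes with every permutation of the tokens.

Mohamadi et al. (2024) turned this invariance into a lower bound for kernel methods, which need a constant fraction of the $n^2$ entries of modular addition. They also showed that large-margin quadratic networks generalize from $\tilde O(n^{5/3})$ entries. This leaves the question of what invariance itself costs. An Occam argument over all renamings gives $O(n\log n)$ examples. It does not say whether there is a critical sample size, where it lies, or how it depends on the group.

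We answer these questions. With $cn$ examples, the best accuracy of an invariant algorithm tends to $0$ if $c<0.9179\ldots$. Above this value it tends to $\beta^3$, where $\beta$ is the largest solution of $\beta=1-e^{-3c\beta^2}$. The accuracy is about $69\%$ just past the threshold and exceeds $99\%$ at $2n$ examples. Unseen tokens do not explain the failure below the threshold, since more than $93\%$ of the tokens have appeared by then. The lower bound holds for each fixed table, even against algorithms designed for that table.

Both bounds come from one inequality for the number of ways to assign values to tokens so that all training examples are satisfied. Its leading term gives the Bayes loss on a randomly renamed table, which no invariant algorithm can beat. The upper bound needs more precision, since one undetermined bit per token can already spoil the predictions. We therefore control the logarithm of the count up to $o(n)$.

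**Additional related work:** Lower bounds from invariance appear in Ng (2004), Li et al. (2021) and Abbe and Boix-Adsera (2022). We use the reduction to a Bayes problem given by Warmuth et al. (2024, Theorem 1). Liu et al. (2022) predict a critical size in a toy model by counting linear constraints on embeddings. Gu et al. (2026) contrast abelian group tables with an unknown, uniformly random Latin square, on which every learner fails.

Our constant is the satisfiability threshold of random XORSAT (Dubois and Mandler, 2002; Pittel and Sorkin, 2016). It also governs linear equations over fixed finite fields (Ayre et al., 2020) and random uniquely extendible constraints on four values (Connamacher and Molloy, 2012). Those results do not apply here. Our hypergraph is sampled from the table itself, the alphabet grows with the number of variables, and the table need not have algebraic structure.

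The proofs use several known tools:

- conditioning on a few coordinates to remove correlations (Montanari, 2008; Raghavendra and Tan, 2012);
- entropy bounds through local neighborhoods (Bordenave and Caputo, 2015; Backhausz et al., 2022);
- exposing a matching in random order (Radhakrishnan, 1997; Linial and Luria, 2013);
- local load balancing (Hajek, 1990; Anantharam and Salez, 2016) and short augmenting paths (Lyons and Nazarov, 2011).

## 1 The lower bound method

### 1.1 Permutation invariance and problem setup

Fix $k\ge3$. A *Latin table* is a map $f:[n]^{k-1}\to[n]$ that is a bijection in each argument. The product of $k-1$ elements of a group is an example, and $k=3$ gives Latin squares. Let $R_f\subset[n]^k$ be the graph of $f$. Any $k-1$ entries of a tuple in $R_f$ can be chosen freely and determine the remaining one.

The $k$ positions use *vocabularies* $V_1,\dots,V_k$, each a copy of $[n]$. These are either all the same set (*shared*) or pairwise disjoint (*separate*). Their union $V$ is the set of *tokens*, and $N=|V|$ equals $n$ or $kn$.

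An *example* $T=(x,y)$ is a uniform tuple of $R_f$, regarded as an element of $V_1\times\dots\times V_k$. The last entry $y$ is the label. The training set $S=(T_1,\dots,T_m)$ is i.i.d. The *accuracy* of an algorithm is $\Pr(\hat y(x\mid S)=y)$ for a fresh example $T=(x,y)$.

A *renaming* is a permutation $\sigma$ of $V$ that preserves each $V_j$. An algorithm is *invariant* (often called equivariant) if, for every renaming,
$$\hat y(\sigma x\mid\sigma S)\ \text{ has the same distribution as }\ \sigma\hat y(x\mid S).$$
Networks with i.i.d. token embeddings and output weights, trained by SGD or Adam, are invariant for a shared vocabulary. Fully connected networks on concatenated one-hot inputs are also invariant for separate vocabularies. In both cases a renaming only permutes identically distributed parameters.

Throughout, $n\to\infty$, the table $f$ depends arbitrarily on $n$, and $km/N\to\lambda\in(0,\infty)$. Logarithms are natural. For $\alpha\in[0,1]$ put
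$$\psi(\alpha)=1-e^{-\lambda\alpha^{k-1}},\qquad \Phi_\lambda(\alpha)=\lambda\alpha^{k-1}-\tfrac{k-1}{k}\lambda\alpha^k-\psi(\alpha),\qquad G(\lambda)=\max_\alpha\Phi_\lambda(\alpha).$$
Let $\beta$ be the largest fixed point of $\psi$, and let $\lambda_k=\sup\{\lambda:G(\lambda)=0\}$. The optimal learning curve will be
$$\kappa(\lambda)=\begin{cases}0,&\lambda<\lambda_k,\\ \beta^k,&\lambda>\lambda_k.\end{cases}$$
Numerically $\lambda_3=2.7538\ldots$. So a binary operation has its threshold at $0.9179\ldots n$ examples for a shared vocabulary and at $2.7538\ldots n$ for separate ones.

**Lemma 1.** *At every $\lambda\ne\lambda_k$, the function $\kappa$ is continuous and $G'(\lambda)=\kappa(\lambda)/k$.*

**Proof.** We have $\Phi_\lambda'(\alpha)=\lambda(k-1)\alpha^{k-2}(\psi(\alpha)-\alpha)$. This is positive exactly when $\lambda>\sum_{j\ge1}\alpha^{j-k+1}/j$. The series is strictly convex on $(0,1)$ and diverges at both ends. Hence $\Phi_\lambda$ increases on at most one interval, whose right end is $\beta$, and the maximum is at $0$ or $\beta$. When this interval is nonempty, $\beta$ is smooth in $\lambda$ and $\frac{d}{d\lambda}\Phi_\lambda(\beta)=\beta^k/k>0$. Finally, $G=0$ for small $\lambda$, and $\Phi_\lambda(1)>0$ for large $\lambda$. ∎

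### 1.2 Counting the solutions of the training set

We view $S$ as a hypergraph on $V$. A *port* is an occurrence of a token in a training example. The *degree* $d_v$ is the number of ports of $v$, and it has bounded moments of every order. An example is *inside* $K\subset V$ if all its tokens lie in $K$. Let $e(K)$ count the training examples inside $K$.

Any two entries of an example are independent and uniform. So an example contains a given token with probability $(1+o(1))k/N$. It contains two given tokens, or one given token twice, with probability $O(n^{-2})$. Breadth-first exposure, one example at a time, gives the following fact.

> **Local limit.** The fixed-radius neighborhoods of any fixed number of distinct tokens converge in law, uniformly over the tokens, to independent copies of the *Poisson tree*. In this tree each token has $\mathrm{Poisson}(\lambda)$ child examples and each example has $k-1$ child tokens.

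Let $\nu$ be the size of a maximum matching of examples to tokens they contain. By Hall's theorem, $m-\nu$ equals the *excess*
$$\mathrm{exc}(S)=\max_K\,\big(e(K)-|K|\big).$$

We use a theorem of Bordenave et al. (2013). Suppose bipartite graphs converge locally to the two-type unimodular Galton–Watson tree whose degrees have generating functions $p_1,p_2$ and finite means. Then the fraction of first-type vertices missed by a maximum matching tends to
$$\max_{\alpha\in[0,1]}\ p_1\Big(1-\frac{p_2'(\alpha)}{p_2'(1)}\Big)-\frac{p_1'(1)}{p_2'(1)}\big(1-p_2(\alpha)-(1-\alpha)p_2'(\alpha)\big).$$
The local limit for two roots gives local convergence in probability of our token–example graph, with $p_1(z)=e^{\lambda(z-1)}$ and $p_2(z)=z^k$. The maximum above is then $1-\lambda/k+G(\lambda)$, so
$$\mathbb E\,\mathrm{exc}(S)/N\to G(\lambda).\tag{1}$$

The counting theorem needs three more definitions.

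*Solutions.* Let $\mathcal F$ be a class of $e^{o(n)}$ Latin tables of order $n$. A *solution on $K$* is a pair $(g,\varphi)$, with $g\in\mathcal F$ and $\varphi:K\to[n]$, such that $\varphi(T_i)\in R_g$ for every training example inside $K$. The map $\varphi$ need not be injective. Let $Z(K)$ be the number of solutions. We assume that a solution on $V$ always exists, as it does when $f\in\mathcal F$.

*Views.* Fix integers $t,D\ge1$, and number the ports of each token in uniformly random order.

- The *inner view* $a$ of a port is the tree of non-backtracking walks of at most $t$ steps that start at its token and do not begin through that port. A step enters an example through one port and leaves through another. The tree has alternating levels of tokens and examples, with names and orderings forgotten. A token of degree above $D$ at depth less than $t$ becomes a marked leaf.
- The *outer view* $b$ of a port is the multiset of inner views of the other $k-1$ ports of its example.
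- The *view* $c_v$ of a token is the list of outer views of its ports.

*Allocations.* Fix an integer $q\ge1$. An *allocation* is a set $K\subset V$ together with a mass in $\{0,\frac1q,\dots,1\}$ on each port. The ports of an example carry total mass at most one, and they carry none unless the example is inside $K$. The *load* $\ell_v$ is the total mass on the ports of $v$. Let $z_v$ record whether $v\in K$ and list the masses on its ports.

**Theorem 2.** *Fix $t,D,q$, and let $\gamma=(\log n)^{-1/2}$. For any allocation chosen as a function of $S$,*
$$\mathbb E\log Z(K)\ \le\ \log n\cdot\mathbb E\sum_{v\in K}\big(1-(1-2\gamma)\ell_v\big)_+\ +\ \sum_{v\in V}H(z_v\mid c_v)\ +\ o(n).$$

**Proof sketch** (full proof in Appendix A). We encode the training set together with a random solution. First we describe each token's view, masses and value. Then we describe the examples. Each example must satisfy the solution, which saves as much as it cost to describe the value of any one of its tokens. The allocation decides which tokens are credited with this saving. The cost of the views is recovered in full, so we pay only for the part of the allocation that the views do not reveal.

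### 1.3 Lower bound for Latin tables

**Theorem 3.** *Let $\lambda\ne\lambda_k$. On every sequence of Latin tables, every invariant algorithm has accuracy at most $\kappa(\lambda)+o(1)$.*

**Proof.** Let $\sigma$ be a uniformly random renaming. An invariant algorithm has the same accuracy when trained on $\sigma S$ and tested on $\sigma T$. As in Warmuth et al. (2024), it therefore suffices to bound the accuracy of an arbitrary algorithm on this Bayes problem.

The renamed inputs are uniform and independent of $\sigma$, and together with $\sigma$ they determine the labels. So $I_m=I(\sigma;\sigma S)$ equals the entropy of the renamed labels given the renamed inputs. We claim that
$$I_m=\mathbb E\nu\cdot\log n+o(n\log n).\tag{2}$$

For the upper bound in (2), take a set $K$ attaining the excess in the renamed data. Describe $K$ and which examples are inside it, at cost $O(n)$. Then describe $\sigma^{-1}$ on $K$ and the labels of all other examples. This determines every label, and the second part costs $(|K|+m-e(K))\log n=\nu\log n$.

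For the lower bound, apply Theorem 2 with $\mathcal F=\{f\}$, $K=V$ and $q=1$, with masses given by a maximum matching. Here $H(z_v\mid c_v)\le\mathbb Ed_v\log2$, so
$$\mathbb E\log Z(V)\le(N-\mathbb E\nu)\log n+o(n\log n).$$
Each renaming $\sigma'$ compatible with the data gives a different solution $\sigma'^{-1}\sigma$. Thus $H(\sigma\mid\sigma S)\le\mathbb E\log Z(V)$. Since $H(\sigma)=N\log n-O(n)$, (2) follows.

By (1) and (2), $I_m/(N\log n)\to\lambda/k-G(\lambda)$ for every $\lambda>0$. The increment $I_{m+1}-I_m=H(\sigma y\mid\sigma x,\sigma S)$ is nonincreasing in $m$. It therefore lies between the difference quotients on either side of $m$, and Lemma 1 gives
$$H(\sigma y\mid\sigma x,\sigma S)=(1-\kappa(\lambda)+o(1))\log n.$$
By Fano's inequality, every predictor errs with probability at least $1-\kappa(\lambda)-o(1)$. ∎

## 2 Upper bounds

We now match Theorem 3. Only $\lambda>\lambda_k$ needs an argument. We find a large set of tokens on which there are very few solutions, and then eliminate the bad solutions with a small number of further examples.

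### 2.1 Upper bound for consistent algorithms

Suppose $f\in\mathcal F$. A *consistent algorithm* chooses any solution $(g,\varphi)$ on $V$ that is bijective on each vocabulary. It predicts the token $y$ with $\varphi(x,y)\in R_g$. Choosing the solution uniformly gives an invariant algorithm.

By Pyber's bound, $\mathcal F$ may contain one table for every group of order $n$. With a shared vocabulary, a consistent algorithm then picks any group structure on the tokens that agrees with the data.

The first lemma makes both terms of Theorem 2 small. It is proved in Appendix B.

**Lemma 4.** *For every $\delta>0$ there are constants $t,D,q$ and $\rho>0$ such that, for all large $n$, some allocation satisfies:*

1. *$\ell_v\ge1+\rho$ for all $v\in K$;*
2. *$\mathbb E[e(K)-|K|]\ge\mathbb E\,\mathrm{exc}(S)-\delta n$;*
3. *$\sum_vH(z_v\mid c_v)\le\delta n$.*

The *closure* $\overline K$ is obtained from $K$ by repeating one step: if exactly one port of a training example has its token outside the set, add that token. Because the tables are Latin, a solution on $K$ has at most one extension to a solution on $\overline K$. The second lemma is proved in Appendix C.

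**Lemma 5.** *For $\lambda>\lambda_k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If an allocation satisfies items 1 and 2 of Lemma 4, then for large $n$ a fresh example is inside $\overline K$ with probability at least $\kappa(\lambda)-\varepsilon$.*

**Theorem 6.** *Let $\lambda>\lambda_k$ and $\varepsilon>0$. For large $n$ there is a set $C=C(S)$ of tokens such that $\Pr(T\text{ is inside }C)\ge\kappa(\lambda)-\varepsilon$ and*
$$\mathbb E\max_{(g,\varphi)}\ \Pr\big(T\text{ is inside }C,\ \varphi(T)\notin R_g\ \big|\ S\big)\le\varepsilon,$$
*where the maximum is over all solutions on $V$. In particular, if $f\in\mathcal F$, every consistent algorithm has accuracy at least $\kappa(\lambda)-o(1)$.*

**Proof.** Choose $\lambda'\in(\lambda_k,\lambda)$ with $\kappa(\lambda')\ge\kappa(\lambda)-\varepsilon/2$. Let $S'$ consist of the first $\lfloor\lambda'N/k\rfloor$ examples, leaving $m''=\Omega(n)$ others. Apply Lemma 4 to $S'$ with a small $\delta$, and let $C$ be the closure of $K$ in $S'$. Lemma 5 gives the first claim.

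For large $n$ we have $(1-2\gamma)(1+\rho)\ge1$. Theorem 2 applied to $S'$ then yields $\mathbb E\log Z(K)\le\delta n+o(n)$.

Given $S'$, the solutions on $V$ have at most $Z(K)$ possible restrictions to $C$. Consider a restriction for which a fresh example is inside $C$ and violated with probability above $u$. It survives the other $m''$ examples with probability at most $e^{-um''}$. We take a union bound, as in Blumer et al. (1987), and integrate over $u$. The expected maximum is at most $(\mathbb E\log Z(K)+1)/m''$, which is below $\varepsilon$ for small $\delta$.

Finally, a consistent algorithm is correct exactly when $\varphi(T)\in R_g$. Its accuracy is therefore at least $\kappa(\lambda)-2\varepsilon$. ∎

### 2.2 Upper bound in polynomial time for abelian groups

**Theorem 7.** *One invariant polynomial-time algorithm has accuracy $\kappa(\lambda)+o(1)$ on the sum of $k-1$ elements in every abelian group of order $n$, for every $\lambda\ne\lambda_k$.*

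**Proof.** Associate with a tuple $T$ the row
$$\mathbf r(T)=\mathbf e_{T_1}+\dots+\mathbf e_{T_{k-1}}-\mathbf e_{T_k}\in\mathbb Z_n^V.$$
On input $x$, predict a token $y$ for which $\mathbf r(x,y)$ lies in the $\mathbb Z_n$-span of the training rows. If there is none, guess uniformly. Membership in the span can be tested in polynomial time with the Smith normal form (Kannan and Bachem, 1979).

Multiplication by $n$ annihilates the group, so every row in the span is a true identity. Hence such a $y$ is correct and unique. The algorithm is invariant, and Theorem 3 bounds its accuracy from above.

For $\lambda>\lambda_k$, apply Theorem 6 with $\mathcal F$ consisting of addition modulo $n$. The solutions on $V$ form the annihilator of the span, which contains $\varphi=0$. A subgroup of $\mathbb Z_n^V$ equals its double annihilator. So if $\mathbf r(T)$ is outside the span, a uniformly random solution violates $T$ with probability at least $1/2$. Thus $T$ is inside $C$ with its row outside the span with probability at most $2\varepsilon$. The accuracy is at least $\kappa(\lambda)-3\varepsilon$. ∎

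## 3 Open problems

Our results describe what invariance permits. They do not show that gradient descent reaches the optimal curve, and the linear threshold is far below the sample sizes used in grokking experiments. Can any standard network generalize on modular addition from $O(n)$ examples?

We also do not know whether the curve can be attained efficiently for nonabelian groups. All groups are statistically equivalent in the sense of Theorems 3 and 6, so a gap between them at linear sample sizes would have to be computational.

## Appendix A. Proof of the counting bound, Theorem 2

With probability $1-n^{-\omega(1)}$, all degrees are at most $\log n$. We condition on this event. Doing so changes expectations of polynomially bounded quantities by $o(1)$, and multiplies each $H(z_v\mid c_v)=O(1)$ by at most $1+o(1)$.

Given $S$ and the port numbering, draw a solution $(g,\varphi)$ on $K$ uniformly. Set $\varphi(v)=\bot$ outside $K$. Let $X_v=(c_v,z_v,\varphi(v))$, which takes $n^{O(1)}$ values.

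Write each example as a $k$-tuple of numbered ports. Shuffle the examples uniformly, keeping $X$ and $g$ fixed, and call the result $\hat S=(\hat T_1,\dots,\hat T_m)$. Shuffling does not change the law of the numbered training set. Since $S$ is uniform on a $1-o(1)$ fraction of $R_f^m$,
$$H(\hat S,X,g)\ \ge\ m\log|R_f|+\sum_v\mathbb E\log d_v!+\mathbb E\log Z(K)-o(1).\tag{3}$$
We will bound the same entropy from above.

The inner view of a port is determined by the outer views of the other ports of its token. So $X$ determines both views of every port. Let $\mathsf A$ and $\mathsf B$ be the laws of the inner and outer view in the Poisson tree. There are finitely many possible views, and each has positive probability.

Let $M_v(a,b)$ count the ports of $v$ with views $(a,b)$. The two sides of a port in the Poisson tree are independent. Hence, uniformly in $v$,
$$\mathbb EM_v(a,b)\to\lambda\mathsf A(a)\mathsf B(b).\tag{4}$$

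**Step 1: making the tokens of a table entry nearly independent.** For $P\subset V$ and $u\in R_f$, let
$$\Delta_P(u)=\sum_jH(X_{u_j}\mid X_P,g)-H(X_{u_1},\dots,X_{u_k}\mid X_P,g).$$
We claim that some deterministic $P$ satisfies
$$|P|=O(n/\log^2n),\qquad \frac1{|R_f|}\sum_{u\in R_f}\Delta_P(u)=O\big((\log n)^{2k-1}/n\big).\tag{5}$$

Put $p_0=(\log n)^{-2}$. Draw $p$ uniformly from $[p_0,2p_0]$, and include each token in $P$ independently with probability $p$. For fixed $p$ and $v$, differentiation in $p$ gives
$$\sum_{v'}\mathbb E_PI(X_v;X_{v'}\mid X_P,g)=-(1-p)\frac d{dp}\mathbb E_PH(X_v\mid X_P,g).$$
The average of this over $p$ is at most $H(X_v)/p_0$.

For a fixed set $U$, the set $P\cup U$ has the law of $P$ conditioned on containing $U$. Mutual information is nonnegative, so
$$\mathbb E_PI(X_v;X_{v'}\mid X_{P\cup U},g)\le p_0^{-|U|}\,\mathbb E_PI(X_v;X_{v'}\mid X_P,g).$$

By the chain rule,
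$$\Delta_P(u)=\sum_{j<j'}I(X_{u_j};X_{u_{j'}}\mid X_{u_1},\dots,X_{u_{j-1}},X_P,g).$$
Each term conditions on at most $k-2$ extra tokens. For uniform $u\in R_f$, the pair $(u_j,u_{j'})$ is uniform on $V_j\times V_{j'}$. The mean of $\Delta_P(u)$ is therefore $O(p_0^{-(k-1)}\log n/n)$. Markov's inequality gives a set $P$ satisfying both parts of (5).

Fix this $P$ and put $\Pi=(g,X_P)$. Note that $\Pi$ takes $e^{o(n)}$ values.

**Step 2: conditioning on $\Pi$ hardly changes the views.** Let $r_v(a,b)=\mathbb E[M_v(a,b)\mid\Pi]$.

Walks stop at tokens of degree above $D$, so replacing one example affects only $O(1)$ ports and their views. For fixed signs $s_v$, the bounded differences inequality shows that $\sum_vs_v(M_v-\mathbb EM_v)$ is sub-Gaussian with variance parameter $O(n)$ under the original i.i.d. law. The expected maximum over $e^{o(n)}$ sign vectors is thus $o(n)$.

Take the signs of $r_v-\mathbb EM_v$, which are functions of $\Pi$. Together with (4) this gives
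$$\frac1N\sum_v\mathbb E\big|r_v(a,b)-\lambda\mathsf A(a)\mathsf B(b)\big|\to0.\tag{6}$$
All moments of $r_v$ are bounded by those of $d_v$. So (6) also holds with the $k$-th power of the absolute value.

**Step 3: weighting the possible examples.** Consider the conditional law of $\varphi(v)$ given $(c_v,z_v,\Pi)$. Let $h_v$ be its entropy and $\mu_v$ the probability it gives to the realized value. Then $0\le h_v\le\log n$, and $h_v=0$ outside $K$. Put
$$\theta_v=(\mu_v+n^{-1-\gamma})^{-(1-2\gamma)}.$$
We have $\theta_v\le\min(1/\mu_v,\,n^{1-\gamma})$. The conditional law has at most $n$ atoms, so Gibbs' inequality gives
$$\mathbb E[\log\theta_v\mid c_v,z_v,\Pi]\ge(1-2\gamma)(h_v-n^{-\gamma}).\tag{7}$$

Take a $k$-tuple of ports with tokens $u_j$, views $(a_j,b_j)$ and masses $w_j$. Call it a *candidate* if all of the following hold:

- $u\in R_f$;
- each $b_j$ is the multiset of the $a_{j'}$ with $j'\ne j$;
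- $\sum_jw_j\le1$;
- $\varphi(u)\in R_g$ whenever $\sum_jw_j>0$.

Every training example is a candidate. Give a candidate the weight
$$\omega=\prod_{j=1}^k\frac{\theta_{u_j}^{w_j}}{\lambda\mathsf B(b_j)}=O(n^{1-\gamma}).$$
Candidates and weights are determined by $(X,g)$. Let $W(u)$ be the total weight of the candidates with tokens $u$. We claim that
$$\sum_{u\in R_f}\mathbb EW(u)\le(1+o(1))|R_f|.\tag{8}$$

Given $\Pi$, first evaluate $W(u)$ with $X_{u_1},\dots,X_{u_k}$ drawn independently from their conditional marginals. Denote this expectation by $\mathbb E'$. Fix the views and the $z$'s, and fix a tuple of ports with $0<\sum_jw_j\le1$. By the weighted AM–GM inequality,
$$\prod_j\theta_{u_j}^{w_j}\le1-\sum_jw_j+\sum_j\frac{w_j}{\mu_{u_j}}.$$
Given the other $k-1$ values, at most one value of $\varphi(u_j)$ completes a tuple of $R_g$. So $\mathbf 1\{\varphi(u)\in R_g\}/\mu_{u_j}$ has mean at most one. Hence $\mathbf 1\{\varphi(u)\in R_g\}\prod_j\theta_{u_j}^{w_j}$ has mean at most one as well. When all masses vanish, the product of the $\theta$'s is one. Summing over tuples of ports gives
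$$\mathbb E'W(u)\le\sum_{a_1,\dots,a_k}\prod_j\frac{r_{u_j}(a_j,b_j)}{\lambda\mathsf B(b_j)},$$
where $b_j$ is the multiset of the other $a$'s. By Step 2 and Hölder's inequality, the average of the right side over $\Pi$ and $u$ tends to $\sum_{a_1,\dots,a_k}\prod_j\mathsf A(a_j)=1$.

We now return to the true joint law. For laws $Q,Q'$, a function $0\le F\le L$ and $0<\eta\le1$, the variational formula for relative entropy gives
$$\mathbb E_QF\le(1+\eta)\mathbb E_{Q'}F+(L/\eta)\,\mathrm{KL}(Q\|Q').$$
Apply this to $F=W(u)$, with $L=O(n^{1-\gamma}\log^kn)$ and $\eta=1/\log n$. The relative entropy, averaged over $\Pi$, is $\Delta_P(u)$. By (5), the average error term is $n^{-\gamma}(\log n)^{O(1)}=o(1)$. This proves (8).

**Step 4: encoding the examples.** Let $W_i$ be the total weight of the candidates that have $k$ distinct ports, none of them used by $\hat T_1,\dots,\hat T_{i-1}$. Coding in proportion to the weights gives
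$$H(\hat T_i\mid X,g,\hat T_1,\dots,\hat T_{i-1})\le\log\mathbb EW_i-\mathbb E\log\omega(\hat T_i).$$

Given $X$, $g$ and the set of examples, their order is uniform. A candidate whose ports belong to $k$ different examples is therefore still available at step $i$ with probability at most $((m-i+1)/m)^k$.

Two entries have $n^{k-3}$ completions in $R_f$. So there are $O(mn^{k-3}\log^{k-2}n)$ candidates with two ports from the same example, and their total weight is $o(n^{k-1})$. By (8), uniformly in $i$,
$$\mathbb EW_i\le|R_f|\Big(\big(\tfrac{m-i+1}m\big)^k+o(1)\Big).$$

Put $J=\mathbb E\sum_{\text{ports}}\log(\lambda\mathsf B(b))$. Each port is used once, and $\ell_v$ is a function of $z_v$. Summing over $i$, with (7) and $\int_0^1\log s^k\,ds=-k$, gives
$$H(\hat S\mid X,g)\le m\log|R_f|-km+J-(1-2\gamma)\mathbb E\sum_v\ell_vh_v+o(n).\tag{9}$$

**Step 5: encoding the tokens.** Code $c_v=(b_1,\dots,b_d)$ with the distribution $e^{-\lambda}\prod_i(\lambda\mathsf B(b_i))/d!$. Since $H(X,g)\le H(\Pi)+\sum_vH(X_v\mid\Pi)$, we get
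$$H(X,g)\le\lambda N+\sum_v\mathbb E\log d_v!-J+\sum_vH(z_v\mid c_v)+\mathbb E\sum_vh_v+o(n).\tag{10}$$

Add (9) and (10), compare with (3), and use $\lambda N=km+o(n)$. This leaves
$$\mathbb E\log Z(K)\le\mathbb E\sum_v\big(1-(1-2\gamma)\ell_v\big)h_v+\sum_vH(z_v\mid c_v)+o(n).$$
The theorem follows from $0\le h_v\le\mathbf 1\{v\in K\}\log n$. ∎

## Appendix B. A nearly local allocation: proof of Lemma 4

Call an example *heavy* if it contains a token of degree above $D$, and *light* otherwise. Choose $D$ and an integer $1/\rho$ so that $4\rho N$ plus the expected number of heavy examples is at most $\delta n/2$. Put $q=D/\rho$. Let $\eta>0$ be small. Constants in $O(\cdot)$ may depend on $D$ and $\rho$, but not on $\eta$.

**Balancing the loads.** Initially each light example spreads mass one evenly over its ports. For now the masses are real numbers. In each round, every light example scales its masses by $1-\eta$ and spreads mass $\eta$ evenly over those of its ports whose tokens have the least load. Define
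$$\Gamma=\sum_{\text{ports}}(\text{mass})\cdot(\text{load of its token}-\text{least load in its example}).$$
Loads lie in $[0,D]$, so a round changes $\frac12\sum_v\ell_v^2$ by at most $-\eta\Gamma+\eta^2D^2N/2$. This potential starts at most at $D^2N/2$ and stays nonnegative. Hence one of the first $\lceil\eta^{-2}\rceil$ rounds starts with $\mathbb E\Gamma\le\eta D^2N$. We stop there. The choice of round does not depend on $S$.

**Choosing the set.** For a level $\tau$, let $K^\circ=\{v:\ell_v>\tau\}$. Let $\Lambda(\tau)$ be the mass that $K^\circ$ receives from examples not inside it. Then $\int_0^\infty\Lambda(\tau)\,d\tau=\Gamma$. So there is a deterministic $\tau\in[1+3\rho,1+4\rho]$ for which $\Lambda=\Lambda(\tau)$ has mean $O(\eta n)$.

All examples inside $K^\circ$ are light. For any set $F$, the light examples inside $F$ give all their mass to $F$. Therefore
$$e_{\rm light}(F)-\tau|F|\ \le\ \sum_v(\ell_v-\tau)_+\ =\ e(K^\circ)+\Lambda-\tau|K^\circ|.$$
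Taking $F$ to attain the excess gives
$$\mathbb E[e(K^\circ)-|K^\circ|]\ge\mathbb E\,\mathrm{exc}(S)-\delta n/2-O(\eta n).\tag{11}$$

Let $K$ maximize $e(F)-(1+2\rho)|F|$ over $F\subset K^\circ$. Maximality implies that
$$\text{every }U\subset K\text{ meets at least }(1+2\rho)|U|\text{ examples inside }K.\tag{12}$$
It also implies $e(K^\circ)-e(K)\le(1+2\rho)|K^\circ\setminus K|$. Counting the load of $K^\circ\setminus K$ gives
$$(1+3\rho)|K^\circ\setminus K|\le e(K^\circ)-e(K)+\Lambda.$$
Hence $|K^\circ\setminus K|\le\Lambda/\rho$ and $e(K^\circ)-e(K)=O(\Lambda)$. With (11), this proves item 2 for small $\eta$.

**Rounding and repair.** Remove all mass from examples not inside $K$. The tokens of $K$ lose $O(\Lambda)$ in total. Round the remaining masses down to multiples of $1/q$, which costs each token at most $D/q=\rho$.

Measure mass in units of $1/q$. We want each token of $K$ to hold at least $r=q+D=q(1+\rho)$ units. The total deficit is $\Delta=O(\Lambda)$.

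While $\Delta>0$, let $U_0$ be the set of deficient tokens. Form $U_{i+1}$ from $U_i$ by adding all tokens that receive mass from an example inside $K$ that meets $U_i$. Suppose that these examples have no spare unit and that no token of $U_{i+1}$ has more than $r$ units. Then (12) gives
$$|U_{i+1}|\ge\frac{1+2\rho}{1+\rho}|U_i|.$$
Since $|U_0|\ge\Delta/r$, the supposition fails within $O(1+\log(rN/\Delta))$ steps.

Take a shortest chain $u_0,e_0,u_1,e_1,\dots$ in which $u_0$ is deficient, $e_i$ contains $u_i$, and $e_i$ gives mass to $u_{i+1}$. The chain ends in an example with a spare unit or a token with a surplus. Let each $e_i$ move one unit to $u_i$, taken from $u_{i+1}$ or from its spare mass. This lowers $\Delta$ by one.

Repeating this until $\Delta=0$ establishes item 1. In terms of the initial deficit, it changes $O(\Delta(2+\log(rN/\Delta)))$ ports. By concavity, the expected number of changed ports is $O(\eta\log(1/\eta))\,n$.

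**Locality.** Take $t=\lceil\eta^{-2}\rceil+3$. Each balancing round uses only neighboring loads and treats ports symmetrically. So $c_v$ determines whether $v\in K^\circ$, which examples of $v$ are inside $K^\circ$, and the balanced masses on its ports.

This gives a guess for $z_v$: use $K^\circ$ in place of $K$, round, and omit the repair. The guess can fail only at a token of $K^\circ\setminus K$, a token sharing an example with one, or a token touched by the repair. The expected fraction of such tokens is $O(\eta\log(1/\eta))$.

Given $c_v$, the variable $z_v$ takes at most $1+(q+1)^D$ values. Fano's inequality and concavity now give item 3 for small $\eta$. ∎

## Appendix C. The size of the closure: proof of Lemma 5

Every port is *0-frozen*. A port is *$(s+1)$-frozen* if its token has another port whose example has its remaining $k-1$ ports $s$-frozen. An example is $s$-frozen if all its ports are. We say *frozen* for $s$-frozen for every $s$.

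In the Poisson tree, a port is $s$-frozen with probability $\beta_s$, where $\beta_0=1$ and $\beta_{s+1}=\psi(\beta_s)$. These numbers decrease to $\beta$. By the local limit, the expected number of $s$-frozen training examples is $(\beta_s^k+o(1))m$.

**Almost all $s$-frozen examples are inside $K$.** By item 1, every token of $K$ lies in at least two examples inside $K$. By induction on $s$, every example inside $K$ is frozen.

Now delete a uniformly random fraction $\eta$ of the examples. What remains is again an i.i.d. sample, and $K$ bounds its excess from below. By item 2 and (1),
$$\frac{\mathbb Ee(K)}m\ \ge\ \frac{k\,\big(G(\lambda)-G((1-\eta)\lambda)-\delta\big)}{\eta\lambda}-o(1).$$
With $\eta=\sqrt\delta$, the fraction on the right tends to $\beta^k$ as $\delta\to0$, by Lemma 1.

Call an example *bad* if it is $s$-frozen but not inside $K$. We have shown that for any $\varepsilon'>0$, taking $s$ large and $\delta$ small leaves at most $\varepsilon'm$ bad examples in expectation, for large $n$.

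**Derivations in the tree are finite.** In the Poisson tree, say that a child example *supports* a token if its $k-1$ lower ports are frozen. The number of supporting examples is $\mathrm{Poisson}(\lambda\beta^{k-1})$, so the root is supported with probability $\beta$. Since degrees are finite, a lower port is frozen exactly when its token is supported.

Explore downward from a supported root. At a token with two or more supporting examples, stop. Those examples are frozen, because each one freezes the upper port of the other. At a token with exactly one supporting example, continue to the $k-1$ children of that example.

This is a branching process with $0$ or $k-1$ offspring. Its mean offspring number is
$$(k-1)\,\frac{\lambda\beta^{k-1}e^{-\lambda\beta^{k-1}}}{\beta}=\psi'(\beta).$$
We have $\psi'(\beta)\le1$, since $\psi(\alpha)<\alpha$ on $(\beta,1]$. So the process is finite almost surely. A supported root is therefore obtained by finitely many closure steps from tokens of frozen examples.

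**Returning to the training set.** The neighborhoods of the $k$ tokens of a fresh example $T$ converge to $k$ independent Poisson trees. Choose $L$ such that, with probability at least $\beta^k-\varepsilon/4$, all $k$ roots are obtained within depth $L$ from tokens of frozen examples.

Replacing "frozen" by "$s$-frozen" enlarges this event and makes it depend on a bounded neighborhood. For every fixed $s$, the enlarged event thus holds in $S$ with probability at least $\beta^k-\varepsilon/4-o(1)$. On this event, $T$ is inside $\overline K$ unless a bad example has a token within distance $L$ of $T$.

Choose $M$ so that the ball of radius $2L+1$ around any given token has more than $M$ tokens with probability at most $\varepsilon/(4k)$. Among tokens whose ball has at most $M$ tokens, at most $M$ lie within distance $L$ of a given example, since they all lie in the ball of any one of them.

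Each entry of $T$ is uniform on its vocabulary and independent of $S$. So $T$ is within distance $L$ of a bad example with probability at most $\varepsilon/4+kM\varepsilon'm/n$. Choose $\varepsilon'$ to make this at most $\varepsilon/2$, and then choose $s$ and $\delta$ as above. For large $n$, the example $T$ is inside $\overline K$ with probability at least $\beta^k-\varepsilon=\kappa(\lambda)-\varepsilon$. ∎
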